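# The Noise Tolerance of Hard Thresholding Pursuit with Doubling Index Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Fix an $s$-sparse vector and draw a Gaussian $m\times N$ matrix with $Cs\ln N\le m\le s^2$. We study the smallest measurement error, chosen after the matrix, that makes hard thresholding pursuit with doubling index sets select a wrong index while these sets have size at most $0.99s$. For a flat vector with unit entries and $m\ge Cs\ln^3s$, its norm lies with high probability between $c\,m/s^2$ and $C(m/s^2)\ln(2s^2/m)$. The lower bound holds for every vector of bounded dynamic range. Errors of constant size therefore require on the order of $s^2$ measurements, and Bouchot's guarantee with $m\asymp s\ln N$ cannot hold for all errors at once. If the doubling starts from a small fixed fraction of $s$, the vector is flat and $m\ge s^{3/2}$, then for each fixed $t\ge1$ the first $t+1$ iterations tolerate errors of norm $(m/s^2)^{(2^t-1)/(2^t+2)}$, and this is sharp up to a logarithmic factor.

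## 1 Compressive Sensing with Matrix-Dependent Errors

We consider the recovery of an $s$-sparse vector $x\in\mathbb R^N$ with support $S$ from $y=Ax+e\in\mathbb R^m$. A nonuniform guarantee fixes $x$ before the random matrix $A$ is drawn. Under this convention, greedy algorithms can be shown to select only correct indices from about $s\ln N$ measurements [TG07, BFH16].

Bouchot [Bou14] introduced a family ($f$-HTP) of variants of Hard Thresholding Pursuit [Fou11] that keep $f(n)$ indices at iteration $n$. The fastest one he studies, (GHTP²), doubles this number each time. He states a nonuniform guarantee of correct selection for any error up to a constant multiple of the smallest nonzero entry of $x$, and bases his hybrid algorithms on it. We determine how much of this guarantee survives when it must hold for all such errors simultaneously.

The answer comes from the following mechanism, made rigorous below. For a flat vector, the $s$ quantities ranked on the support fill a window of width $\sigma=\sqrt{s/m}$. An error of norm about $\sigma h^{3/2}/s$ can decide the fate of the $h$ indices nearest to the selection threshold, which creates $\exp(ch)$ different runs. Two runs that differ in $k$ indices differ in about $\sqrt{sk}$ indices one iteration later. Once the runs are numerous and far enough apart, a column outside the support is strongly correlated with one of their residuals.

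Section 2 reviews earlier work, states the results and collects preliminaries. Section 3 proves that small errors are harmless. Section 4 constructs the errors that are not. We use the following notation.

- $a_j$ is the $j$th column of $A$, and $P_T^\perp$ is the projection onto the orthogonal complement of the range of $A_T$.
- $\|\cdot\|$ is the Euclidean or operator norm, and $x_1^*\ge x_2^*\ge\cdots$ are the ordered moduli of the entries of $x$.
- $T$ is a *top set* of $z$ if $|z_i|\ge|z_j|$ for all $i\in T$ and $j\notin T$.
- $L=\ln s$, $\sigma=\sqrt{s/m}$ and $\mu=m/s^2$.
- *With high probability* means with probability tending to one as $s\to\infty$. We always assume that $s$ is large.
- $c$ and $C$ are positive constants that may change from line to line. Constants may depend on the fixed parameters $\lambda$, $t$, $\beta$ introduced below.

## 2 ($f$-HTP) and its Noise Tolerance

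### 2.1 Previous Results

Starting from $x^0=0$, the algorithm ($f$-HTP) computes

$$S^n:=\text{a top set of size }f(n)\text{ of }\ x^{n-1}+A^*(y-Ax^{n-1}),$$

$$x^n:=\operatorname{argmin}\{\|y-Az\|:\ \operatorname{supp}(z)\subseteq S^n\}.$$

We call the vector in the first line the *proxy*. Let $n_0$ be the first iteration with $f(n_0)\ge s$. Proposition 1 of [Bou14] asserts that if $x_1^*\le\lambda x_s^*$ and $A$ is subgaussian with $m\ge Cs\ln N$, then with high probability $S^{n_0-1}\subset S$ for any $e$ with $\|e\|\le\gamma x_s^*$. Here $\gamma>0$ depends only on $\lambda$.

The proof follows [BFH16] and, like [TG07], uses that the iterates are independent of the columns outside $S$ until a mistake occurs. That argument concerns an error fixed in advance, and we do not contest this reading of the proposition.

For thresholding and Orthogonal Matching Pursuit, it is known that correct selection cannot be uniform in the *signal* with nearly linearly many random Fourier measurements [Rau08]. The closest recent result is due to Chen, Li, Tian and Zhu [CLTZ26]. They show that any method of support recovery needs on the order of $s^2$ measurements when both signal and error may depend on $A$, and the error is measured by $\|A^*e\|_\infty$. In our examples the signal is fixed, the error is small even in Euclidean norm, and the support is easy to find.

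### 2.2 Main Results

Throughout, $A$ has independent $\mathcal N(0,1/m)$ entries, $x$ is deterministic with $|S|=s<N$, and

$$1=x_s^*\le x_1^*\le\lambda,\qquad C_0\,s\ln N\le m\le s^2,\qquad f(n)=b\,2^{n-1}.\tag{1}$$

Here $C_0$ is a sufficiently large constant and $b\ge1$ is an integer. The choice $b=1$ gives (GHTP²). We call $x$ *flat* if $\lambda=1$. By changing signs of columns, we then assume that $x=\mathbf 1_S$. Define

$$\gamma_n:=\inf\{\|e\|:\ S^i\not\subseteq S\text{ for some }i\le n\},$$

and let $\gamma^*$ be $\gamma_n$ for the last $n$ with $f(n)\le0.99s$. These quantities depend on $A$.

**Theorem 1** *Assume (1) with $b=1$. The following hold with high probability.*

*(a) If $m\ge C_0s\ln^3s$, then $\gamma^*\ge c\,m/s^2$.*

*(b) If $x$ is flat, then $\gamma^*\le C(m/s^2)\ln(2s^2/m)$ when $m\ge s\ln^3s$, and $\gamma^*\le C(\ln s)^5/s$ otherwise.*

With a larger error, the first mistake can be placed at a prescribed iteration.

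**Theorem 2** *Assume (1) with $b=1$, $x$ flat and $m\le cs^2$. Let $n$ satisfy $s/2\le f(n)\le s$. With high probability there is an error with $\|e\|\le C(m/s^2)^{1/4}$ for which $S^1,\dots,S^{n-1}\subseteq S$ and $S^n\not\subseteq S$.*

The third result describes how the tolerance deteriorates from one iteration to the next. The absolute constant $c_0>0$ is that of Lemma 3 for $\lambda=1$.

**Theorem 3** *Fix an integer $t\ge1$ and $0<\beta\le2^{-t}c_0$. Assume (1) with $b=\lfloor\beta s\rfloor$, $x$ flat and $m\ge s^{3/2}$. With high probability,*

$$\frac{c\,\mu^{\alpha_t}}{\ln^{3/2}(2/\mu)}\le\gamma_{t+1}\le C\mu^{\alpha_t},\qquad\text{where }\ \mu=\frac m{s^2},\quad\alpha_t=\frac{2^t-1}{2^t+2}.$$

*The upper bound does not require $m\ge s^{3/2}$.*

**Table 1** The exponent of $m/s^2$ in Theorem 3

| Iterations $t+1$ | 2 | 3 | 4 | 5 | limit |
|---|---|---|---|---|---|
| $\alpha_t$ | $1/4$ | $1/2$ | $7/10$ | $5/6$ | $1$ |

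**Remark 1** For $n=n_0-1$ and $m=o(s^2)$, Theorem 2 gives $S^{n_0-1}\not\subset S$ with $\|e\|\to0$. So [Bou14, Proposition 1] is false when read uniformly in $e$, whatever its constants. If $s$ is a power of two, we may also take $n=n_0$, and then $\|x-x^{n_0}\|\ge1$. These results concern the selection of indices. A later iteration may still discard the wrong index.

**Remark 2** The loss is caused by iterating. For flat $x$ we have $\|A^*Ax-x\|_\infty\le1/10$ with high probability. Keeping the $s$ largest entries of $A^*y$ therefore finds $S$ for all $\|e\|\le1/10$.

### 2.3 First Results

#### 2.3.1 Restricted Runs

Let $G=A_S^*A_S$ and $y_0=Ax$. We identify vectors supported in $S$ with elements of $\mathbb R^S$. For $T\subseteq S$ put

$$x^T=A_T^\dagger y_0,\qquad r^T=y_0-Ax^T,\qquad z^T=x^T+A_S^*r^T,\qquad M_Te=A_T^\dagger e+A_S^*P_T^\perp e.$$

The *restricted run* is the algorithm applied to $A_S$ and $y$. The actual run is a restricted run until its first mistake. When the current index set is $T$, the residual is $r^T+P_T^\perp e$ and the next restricted proxy is $z^T+M_Te$.

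Standard Gaussian estimates [FR13, Chapter 9] and a union bound show that, with high probability, all columns have norm at most $2$ and

$$\|G_U-I\|\le C\sqrt{|U|\ln(3s/|U|)/m}\quad(\emptyset\ne U\subseteq S),\qquad\|(G-I)x\|_\infty\le C\sigma\sqrt L.\tag{2}$$

Here $G_U=A_U^*A_U$. Note that $\sigma\to0$, and that $\sigma\sqrt L$ is as small as we wish when $C_0$ is large. We record some consequences of (2).

The matrix $M_TM_T^*$ is block diagonal, with blocks $G_T^{-1}$ and the Schur complement of $G_T$ in $G$. Its spectrum thus lies in $[1/2,2]$. We also have

$$z^T-z^{T'}=-(G-I)(x^T-x^{T'}).\tag{3}$$

Taking $T'=S$, and using $G_T(x^T-x_T)=((G-I)x)_T-(G_T-I)x_T$, we obtain

$$\|r^T\|\le2\|x\|,\qquad\|z^T-x\|\le C\sigma\sqrt s,\qquad\|x^T-x_T\|\le C\sigma\sqrt{L|T|}.\tag{4}$$

Given a noise level $\gamma$, define

$$H=(\gamma^2sm)^{1/3}=(\gamma s/\sigma)^{2/3},\qquad f_*=\max\{H^2/s,\ L^2\}.$$

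We only use levels with $H\le c_1s$ for a small constant $c_1$. In particular $\gamma\le\sigma\sqrt s$.

Let $T_0=\emptyset$. A sequence $T_1,\dots,T_n$ of subsets of $S$ with $|T_i|=f(i)$ is *admissible* if each $T_{i+1}$ is a top set of $z^{T_i}+v_i$ for some $\|v_i\|\le2\gamma$. Every restricted run with $\|e\|\le\gamma$ is admissible. We write $O_n=T_1\cup\dots\cup T_n$.

By (4), each vector $z=z^{T_i}+v_i$ satisfies $\|z-x\|=o(\sqrt s)$. Consequently

$$z_q^*>\tfrac12\ \text{ if }q\le0.99s,\qquad z_q^*\le2\ \text{ if }x\text{ is flat and }q\ge cs.\tag{5}$$

We repeatedly condition Gaussian columns on linear observations, in the manner of [Bol14, BM11]. Suppose the columns indexed by $U$ are conditioned on $\sum_{j\in U}x_ja_j$, and $w$ is a unit vector determined by the conditioning. Then

$$\sqrt m\,A_U^*w\in\xi+\operatorname{span}(x_U),\qquad\xi\text{ standard Gaussian},\tag{6}$$

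where the component of $\xi$ along $x_U$ is an auxiliary independent variable. This remains true if we also condition on the components of these columns in a known subspace orthogonal to $w$. In particular, $z^\emptyset\in(\|y_0\|/\sqrt m)(\xi+\operatorname{span}(x))$.

#### 2.3.2 Preparatory Lemmas

**Lemma 1** *Let $\zeta$ be a centered Gaussian vector with at most $s$ coordinates and covariance between $I$ and $4I$. Let $W$ be a subspace of dimension $d$, and let $1\le q\le s$ and $\Lambda=\ln(3s/q)$. Let $X$ count the sets of size at most $q$ that are top sets of some $z+v$ with $z\in\zeta+W$, $\|z\|\le s^3$ and $\|v\|\le\varepsilon$. Then*

$$\ln\mathbb EX\le C(\varepsilon q)^{2/3}\Lambda+C(d+1)L.$$

*Proof.* We may assume $\varepsilon\ge1/s$. Since $X\le\exp(q\Lambda)$, we may also assume that $\varepsilon^2/q$ is below a small constant. Put $\eta=(\varepsilon^2/q)^{1/3}\Lambda^{-1/2}$, so that $\eta\sqrt\Lambda$ is small.

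For $w\in W$, $\theta\ge0$ and $z=\zeta+w$, define

$$D_T=\sum_{j\in T}(\theta-|z_j|)_+^2+\sum_{j\notin T}(|z_j|-\theta)_+^2.$$

The event $\|\zeta\|>s^3$ has probability below $2^{-s}$ and contributes at most $1$ to $\mathbb EX$. Outside this event, each counted set has $D_T\le\varepsilon^2$ for some $\|w\|\le2s^3$ and $\theta\le2s^3$. It therefore has $D_T\le9\varepsilon^2$ at some point $(w,\theta)$ of a deterministic net of size $\exp(C(d+1)L)$.

Fix a point of the net and $0<\kappa\le1$. The number of such sets is at most

$$\exp(9\varepsilon^2/\eta^2+\kappa q)\sum_T\exp(-D_T/\eta^2-\kappa|T|).$$

The sum over all $T$ is a product over coordinates, whose $j$th factor is at most

$$1-\tfrac\kappa2\mathbf 1\{|z_j|\ge\theta\}+\exp\big(-(|z_j|-\theta)^2/\eta^2\big).$$

Write $\zeta$ as a standard Gaussian vector plus an independent Gaussian vector, and condition on the latter. The $z_j$ are now independent with unit variance. For a standard normal variable $g$ and any real $a$,

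$$\mathbb E\exp\big(-(g-a)^2/\eta^2\big)\le\eta\exp\big(-a^2/(2+\eta^2)\big)\le C\eta\sqrt\Lambda\,\mathbb P(g\ge a)+\eta q/s.$$

The last step uses the Gaussian tail lower bound when $a\le\sqrt{3\Lambda}$, and is immediate otherwise.

Apply this to $z_j$ and $-z_j$, and choose $\kappa=2C\eta\sqrt\Lambda$. Each factor then has expectation at most $1+2\eta q/s$. The expected count is at most $\exp(9\varepsilon^2/\eta^2+C\eta q\sqrt\Lambda)$, which gives the claim. $\square$

**Lemma 2** *Let $R$ and $T$ be top sets of size $q$ of $z$ and $z+v$, respectively, and let $\Delta=R\triangle T$. At least $2^{|\Delta|}$ sets of size at most $2q$ are top sets of vectors within distance $2\|v_\Delta\|$ of $z$.*

*Proof.* Let $\theta=z_q^*$, and pair the elements $i\in R\setminus T$ with the elements $j\in T\setminus R$. Each pair satisfies $(|z_i|-\theta)+(\theta-|z_j|)\le|v_i|+|v_j|$. Hence $\sum_{j\in\Delta}(|z_j|-\theta)^2\le2\|v_\Delta\|^2$. For any $\Delta'\subseteq\Delta$, moving the moduli on $\Delta'$ to $\theta$ makes $R\triangle\Delta'$ a top set. $\square$

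The next lemma shows that a fixed fraction of each sufficiently large index set is new.

**Lemma 3** *There are constants $0<c_0\le1/3$ and $c_1>0$ with the following property. Let $b\le c_0s$ and $H\le c_1s$, and let $R_n$ be the top set of $z^\emptyset$ of size $f(n)$. With high probability, every admissible sequence satisfies*

$$|O_n\setminus R_n|\le f(n)/10\qquad\text{if }\ 50f_*\le f(n)\le c_0s,\tag{7}$$

$$f(n)-|O_{n-1}|\ge cf(n)\qquad\text{if }\ 100f_*\le f(n)\le s.\tag{8}$$

*Proof.* Suppose that $q=f(n)\in[f_*,c_0s]$. Put $\Lambda=\ln(3s/q)$ and $\Delta=T_n\triangle R_n$. By (3), $T_n$ is a top set of $z^\emptyset+v$ with $v=v_{n-1}-(G-I)x^{T_{n-1}}$. Using (4), and (2) on $\Delta\cup T_{n-1}$, we get

$$\|v_\Delta\|\le\varepsilon:=2\gamma+Cq\sqrt{\Lambda/m}.$$

Apply Lemma 1 to the representation of $z^\emptyset$ after (6), with size $2q$ and tolerance $4\varepsilon/\sigma$. By Lemma 2 and Markov's inequality, with high probability, for all such $n$ and all admissible sequences,

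$$|\Delta|\le C(\varepsilon q/\sigma)^{2/3}\Lambda+CL\le Cq\Big[\frac Hs\Big(\frac sq\Big)^{1/3}\Lambda+\Big(\frac qs\Big)^{1/3}\Lambda^{4/3}\Big]+CL.$$

Since $H/s\le\sqrt{q/s}$ and $q\ge L^2$, this is at most $q/50$ if $c_0$ is small. The sets $R_n$ are nested, so summing gives $|O_n\setminus R_n|\le f(n)/25+2f_*$. This proves (7).

The quantity $f(n)-|O_{n-1}|$ is nondecreasing in $n$, because $|O_n|\le|O_{n-1}|+f(n)$. In the range of (7) we have $f(n+1)-|O_n|\ge0.9f(n)$. Choose $c_1$ so that $200f_*\le c_0s$. Then (8) follows, using monotonicity when $f(n-1)>c_0s$. The case $n=1$ is trivial. $\square$

## 3 Correct Selection for All Small Errors

### 3.1 General Results

We bound the number of admissible sequences and then take a union bound over them, as in description-length arguments for adaptive data analysis [DFH+15]. The main difficulty is that indices selected earlier are ranked again at every iteration.

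Fix a deterministic sequence $\tau=(T_1,\dots,T_n)$ with $|T_i|=f(i)$, and suppose that $q=f(n+1)\le0.99s$. For $n\ge1$ let

$$F=T_n\setminus O_{n-1},\quad U=S\setminus O_n,\quad\varphi=\frac{x_F}{\|x_F\|},\quad\psi=\langle\varphi,x^{T_n}\rangle,\quad V=\operatorname{span}(r^{T_0},\dots,r^{T_{n-1}}).$$

Then $F\ne\emptyset$ and $|U|\ge s/100$. Let $\mathcal F_\tau$ be generated by $y_0$, $A_{O_{n-1}}$ and $P_VA_S$, where $P_V$ is the projection onto $V$. It determines $z^{T_0},\dots,z^{T_{n-1}}$, and hence whether $\tau$ is admissible.

For a small constant $c_2$, call $\tau$ *regular* if

$$\|G_{O_n}-I\|\le\tfrac1{10},\qquad\|z^{T_n}\|\le s,\qquad\psi\ge c_2\sqrt q,\qquad\operatorname{dist}(r^{T_n},V)\ge c_2\sqrt q.$$

For the empty sequence, $\mathcal F_\tau$ is trivial and regularity means $\|y_0\|\ge\sqrt s/2$ and $\|z^\emptyset\|\le s$. Regularity of $\tau$ is determined by $\mathcal F_{\tau'}$ for every proper extension $\tau'$.

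Under (2) and (8), the empty sequence and every admissible sequence with $f(n)\ge100f_*$ are regular. Indeed, (4) and (8) give $\psi\ge\|x_F\|-C\sigma\sqrt{Lq}\ge c\sqrt q$. Moreover, every element of $V$ has the form $A_Sw$ with $w=ax$ on $F\cup U$ for some scalar $a$. Since $\|x_U\|\ge c\|x_F\|$,

$$2\|r^{T_n}-A_Sw\|\ge\max\big\{|1-a|\,\|x_U\|,\ \psi-|1-a|\,\|x_F\|\big\}\ge c\psi.$$

**Lemma 4** *Let $X_\tau(\varepsilon)$ count the sets of size at most $2q$ that are top sets of vectors within distance $\varepsilon$ of $z^{T_n}$. Then*

$$\mathbb E\big[\mathbf 1\{\tau\text{ regular}\}\,X_\tau(\varepsilon)\mid\mathcal F_\tau\big]\le\exp\big(C(\varepsilon^2mq)^{1/3}\ln(3s/q)+CL^2\big).$$

*Proof.* For $n=0$ this follows from (6) and Lemma 1. Let $n\ge1$ and $T=T_n$. A top set is determined by its intersections with $O_n$ and $U$, which are top sets of the corresponding restrictions. We count these separately.

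*Coordinates in $O_n$.* Given $\mathcal F_\tau$, the projections onto $V^\perp$ of the columns in $F\cup U$ are independent Gaussian vectors conditioned on their $x$-weighted sum. Thus $a=A\varphi$ is conditionally independent of $\tilde A=A_{O_n}(I-\varphi\varphi^*)$, and

$$a=\bar a+\frac\omega{\sqrt m}P_{V^\perp}g,\qquad\omega^2=\frac{\|x_U\|^2}{\|x_{F\cup U}\|^2}\ge c.$$

Here $\bar a$ is known and $g$ is standard Gaussian in $\mathbb R^m$. Condition also on $\tilde A$, and let $Y$ be the range of $\tilde A_T$.

Given its coefficient $\psi$ along $\varphi$, the rest of $x^T$ solves a least squares problem with data $y_0-\psi a$. Therefore

$$(z^T)_{O_n}=\psi\varphi+M(y_0-\psi a),\qquad Mw=\tilde A_T^\dagger w+A_{O_n\setminus T}^*P_{Y^\perp}w.$$

The matrix $M$ is now fixed and has range $\varphi^\perp$. Regularity can occur only if $MM^*$ has spectrum in $[1/2,2]$ on $\varphi^\perp$, by the block computation made for $M_T$. Assume this.

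With an independent standard normal $g_0$, the vector $\zeta=\sqrt2Mg+g_0\varphi$ has covariance between $I$ and $4I$. For $\psi\ne0$,

$$(z^T)_{O_n}\in-\frac{\psi\omega}{\sqrt{2m}}\,(\zeta+W),\qquad W=\operatorname{span}(\varphi,My_0,M\bar a)+MV.$$

We have $\dim W\le n+3\le CL$. For regular $\tau$, the scalar factor has modulus at least $c\sqrt{q/m}$. So the first count is at most the variable $X$ of Lemma 1 with tolerance $C\varepsilon\sqrt{m/q}$.

*Coordinates in $U$.* Condition further on $A_F$ and on the auxiliary variables above. This determines $r^T$ and the variable $X$ just used. By (6), applied in the direction of $P_{V^\perp}r^T$,

$$(z^T)_U\in\frac{\operatorname{dist}(r^T,V)}{\sqrt m}\big(\xi+\operatorname{span}(x_U,\ A_U^*P_Vr^T)\big).$$

Lemma 1 applies again with the same tolerance. Taking the two conditional expectations in turn proves the claim. $\square$

**Lemma 5** *If $b\le c_0s$ and $H\le c_1s$, then with high probability there are at most $\exp(C(H+L^3))$ admissible sequences whose sets have size at most $0.99s$.*

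*Proof.* Let $Z_n$ count the admissible sequences of length $n$ such that each initial segment of length $i<n$ with $f(i+1)\ge200f_*$ is regular. Whether $\tau$ is counted is determined by $\mathcal F_\tau$. Put $q=f(n+1)$. If $q\ge200f_*$, Lemma 4 gives

$$\mathbb EZ_{n+1}\le\exp\big(CH(q/s)^{1/3}\ln(3s/q)+CL^2\big)\,\mathbb EZ_n.$$

Otherwise we use $Z_{n+1}\le(3s/q)^qZ_n$. Summing the exponents over the geometric sequence of sizes gives

$$\ln\mathbb EZ_n\le CH+CL^3+Cf_*\ln(3s/f_*)\le C(H+L^3).$$

With high probability every admissible sequence is counted, and Markov's inequality finishes the proof. $\square$

*Proof of Theorem 1(a).* Take $\gamma=c_3\mu$ with $c_3\le1/10$ small, so that $H=c_3^{2/3}m/s\le c_1s$. Condition on $A_S$. By (4), for each $\ell\notin S$ and each $T$,

$$\mathbb P\big(|\langle a_\ell,r^T\rangle|>1/4\big)\le2\exp(-cm/s).$$

By Lemma 5, we need a union bound over at most $N\exp(C(H+L^3))$ such events. It succeeds when $c_3$ is small and $C_0$ is large.

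Now let $\|e\|\le\gamma$, and suppose that the run has made no mistake so far. Its index sets form an admissible sequence. The proxy outside $S$ is thus at most $1/4+2\gamma<1/2$ in modulus. By (5), the next index set is again contained in $S$, provided its size is at most $0.99s$. $\square$

### 3.2 The Case of Few Iterations

When only $t+1$ iterations are made, the admissible runs also stay close to each other.

*Proof of the lower bound in Theorem 3.* Let $p=2^{1-t}$. For a small constant $c_3$, put

$$h=s\Big(\frac{c_3\mu}{\ln(2/\mu)}\Big)^{1/(1+p)},\qquad\gamma=\frac{h^{3/2}}{\sqrt{sm}},\qquad\Lambda=\ln(3s/h).$$

Then $H=h$ and $c\mu^{\alpha_t}\ln^{-3/2}(2/\mu)\le\gamma\le1/10$. Since $m\ge s^{3/2}$, we also have $h\ge\sqrt s\ge s^2/m$.

Let $T_n^0$ be the sets of the noiseless restricted run, and let $\tau_n^0$ be its initial segment of length $n$. The events $\{\tau_n^0=\tau\}$ are disjoint and $\mathcal F_\tau$-measurable. Lemma 4 and Markov's inequality therefore show that, with high probability,

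$$\ln X_{\tau_n^0}(\varepsilon)\le C(\varepsilon^2sm)^{1/3}+CL^2\qquad(0\le n<t,\ \varepsilon\ge0).\tag{9}$$

To cover all $\varepsilon$, it suffices to treat the powers of two between $s^{-2}$ and $2s$.

Consider any admissible sequence. Put $\Delta_n=T_n\triangle T_n^0$ and $k_n=\max\{h,|\Delta_n|\}$. Lemma 2 and (9) give $k_1\le Ch$.

For $1\le n\le t$, let $w=x^{T_n}-x^{T_n^0}$. Since $x^T=(z^T)_T$,

$$w=z^{T_n^0}\cdot(\mathbf 1_{T_n}-\mathbf 1_{T_n^0})+(z^{T_n}-z^{T_n^0})_{T_n},$$

where the product is entrywise. By (3), the last term has norm at most $C\sigma\|w\|$. Using (4) and $\sigma^2s\le h$, we get

$$\|w\|\le C\sqrt{k_n},\qquad\|w_{S\setminus\Delta_n}\|\le C\sigma\sqrt{k_n}.\tag{10}$$

For $n<t$, the set $T_{n+1}$ is a top set of $z^{T_n^0}+v$ with $v=v_n-(G-I)w$. Let $k=k_n+k_{n+1}$. Split $w$ along $\Delta_n$, and apply (2) on $\Delta_n\cup\Delta_{n+1}$ and on $S$. Since $\sigma^2\le\sqrt{k/m}$,

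$$\|v_{\Delta_{n+1}}\|\le2\gamma+C\big(\sqrt{k\Lambda/m}+\sigma^2\big)\sqrt{k_n}\le2\gamma+C\sqrt{kk_n\Lambda/m}.$$

Lemma 2 and (9) now give $k\le Ck_n+C(skk_n\Lambda)^{1/3}$. Hence $k_{n+1}\le C\sqrt{sk_n\Lambda}$, and so

$$k_n\le\min\{s,\ Cs\Lambda(h/s)^p\}\qquad(n\le t).$$

Condition on $A_S$. With high probability $|\langle a_\ell,r^{T_n^0}\rangle|\le1/10$ for all $\ell\notin S$ and $n\le t$. By (10), Lemma 5 and a union bound, all admissible sequences also satisfy

$$|\langle a_\ell,r^{T_n}-r^{T_n^0}\rangle|^2\le\frac{Ck_n(h+\ln N)}m\le\frac{C\Lambda(h/s)^{1+p}}\mu+\frac C{C_0}\le\frac1{100},$$

provided $c_3$ is small and $C_0$ is large. For $\|e\|\le\gamma$, the proxies outside $S$ thus stay below $1/2$ in modulus. We conclude by (5), as before. $\square$

## 4 Forcing a Wrong Selection

In this section $x=\mathbf 1_S$.

### 4.1 Useful Inequalities

Let $\Gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $\Phi$ be the normal distribution function. We use three published results.

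- **Relative deviations** [BBL05, Theorem 5.1]. Consider $s$ independent samples from $\Gamma$ and a class of sets with at most $\Pi$ traces on any $2s$ points. Let $\#Q$ be the number of samples in $Q$. With probability at least $1-8\Pi\exp(-u/4)$, every $Q$ in the class satisfies $s\Gamma(Q)-\#Q\le\sqrt{us\Gamma(Q)}$ and $\#Q-s\Gamma(Q)\le\sqrt{u\,\#Q}$.
- **Isoperimetry** [BL96, Caf00]. Let $\Gamma_P$ be $\Gamma$ conditioned on a convex set $P$. The $r$-neighborhood of a Borel set $E$ has $\Gamma_P$-measure at least $\Phi(\Phi^{-1}(\Gamma_P(E))+r)$.
- **Sudakov's inequality** [LT91, Theorem 3.18]. If $u_1,\dots,u_J$ have mutual distances at least $\rho$ and $g$ is standard Gaussian, then $\mathbb E\max_i\langle g,u_i\rangle\ge c\rho\sqrt{\ln J}$.

An *exploration* starts from $y_0$ and performs operations of two kinds, each chosen as a function of what it already knows. *Opening* an index $j\in S$ reveals $a_j$. *Querying* a vector $u$ reveals $A_S^*u$. We allow $d=\lceil4L\rceil$ queries.

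Let $w_1,w_2,\dots$ be the Gram–Schmidt orthonormalization of the queries. If a query is linearly dependent on the earlier ones, we query an additional direction in its place. A *slab* is a set $\{|\alpha|<\theta\}\subseteq\mathbb R^d$ with $\alpha$ affine. Let $\mathcal C$ consist of the sets $Q\setminus Q'$, where $Q$ is an intersection of at most $d+1$ slabs and $Q'$ is a slab or is empty.

**Lemma 6** *For any exploration there are, on an enlarged probability space, independent standard Gaussian vectors $\xi_j\in\mathbb R^d$, $j\in S$, and random scalars $\chi_i$ such that*

$$\langle a_j,w_i\rangle=\chi_i+\xi_{j,i}/\sqrt m\tag{11}$$

*whenever $j$ is unopened at the $i$th query. For $h\ge L^3$, with probability at least $1-\exp(-h)$,*

$$\#Q\le2s\Gamma(Q)+Ch,\qquad s\Gamma(Q)\le2\,\#Q+Ch\qquad(Q\in\mathcal C),\tag{12}$$

$$\Big\|\frac1{|J|}\sum_{j\in J}\xi_j\Big\|\le C\sqrt L\qquad(J\subseteq S,\ |J|\ge h/4).\tag{13}$$

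*Proof.* Project the unopened columns onto the orthogonal complement of the directions queried so far. Given the past, these projections are independent Gaussian vectors conditioned on their sum. This holds initially and is preserved by both operations.

At the $i$th query, (6) therefore gives (11) with a standard Gaussian vector independent of the past. Fill in the entries of opened indices and unused queries with independent normal variables.

The class $\mathcal C$ has at most $\exp(Cd^2L)\le\exp(CL^3)$ traces on $2s$ points, so the relative deviation bound gives (12). For a set of size $k$, (13) fails with probability at most $s^{-10k}$ if $C$ is large. A union bound finishes the proof. $\square$

In particular, if the $i$th query $u$ has norm at most $2\sqrt s$, then $\langle a_j,u\rangle=\alpha(\xi_j)$ for all unopened $j$. Here $\alpha$ is affine, depends only on the first $i$ coordinates and has gradient of norm at most $2\sigma$. Its $i$th coefficient has modulus $\operatorname{dist}(u,\operatorname{span}(w_1,\dots,w_{i-1}))/\sqrt m$. The function $\alpha$ is random, which is harmless because (12) is uniform over $\mathcal C$.

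**Lemma 7** *Let $P$ be convex, let $\alpha$ be affine with gradient of norm at most $2\sigma$, and let $\theta\ge2\sigma$. Suppose that $P\cap\{|\alpha|<\theta\}$ and $P\cap\{|\alpha|\ge\theta\}$ both have measure at least $p$.*

*(i) For $0<\eta\le2\sigma$, the sets $P\cap\{\theta-\eta\le|\alpha|<\theta\}$ and $P\cap\{\theta\le|\alpha|<\theta+\eta\}$ both have measure at least $cp\eta/\sigma$.*

*(ii) Suppose that membership in $P$ and in a Borel set $Q$ does not depend on the $i$th coordinate, and let $\kappa=|\partial_i\alpha|$. Then $P\cap(Q\triangle\{|\alpha|<\theta\})$ has measure at least $cp\kappa/\sigma$.*

*Proof.* For $0\le r\le1$ we have $\Phi(a+r)-\Phi(a)\ge cr\min\{\Phi(a),1-\Phi(a)\}$. Since $|\alpha|$ is $2\sigma$-Lipschitz, isoperimetry with $r=\eta/(2\sigma)$ gives (i).

For (ii), let $\alpha_0$ be $\alpha$ with the $i$th coordinate set to zero. Let $\pi$ be the conditional probability of $|\alpha|\ge\theta$ given the other coordinates. The measure in question is at least $\int_P\min\{\pi,1-\pi\}\,d\Gamma$. We have $\pi\ge1/2$ where $|\alpha_0|\ge\theta$. Since $\kappa\le\theta$, we have $1-\pi\ge1/3$ where $|\alpha_0|<\theta$.

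If $P\cap\{|\alpha_0|\ge\theta\}$ has measure below $p/2$, then the integral of $\pi$ over $P\cap\{|\alpha_0|<\theta\}$ is at least $p/2$, and the claim follows. If $P\cap\{|\alpha_0|<\theta\}$ has measure below $p/2$, the same argument applies to $1-\pi$.

Otherwise, (i) applies to $\alpha_0$. It shows that $P\cap\{\theta-\kappa\le|\alpha_0|<\theta\}$ has measure at least $cp\kappa/\sigma$. On this set $\min\{\pi,1-\pi\}\ge1/7$. $\square$

### 4.2 The Construction

The square-root growth of small differences used below is familiar from random threshold networks [Der87]. Here we need it with exponentially small failure probability, along runs that reuse the same matrix.

**Proposition 1** *Let $b\le c_0s$ and fix $\beta_0>0$. There are constants $K$ and $C_1$, depending only on $\beta_0$, with the following property. Suppose that the integers $h\ge L^3$ and $1\le\nu\le\bar n$ satisfy*

$$f(\nu)\ge K\sqrt{hs},\qquad f(\bar n)\ge\beta_0s,\qquad(h/s)^{1+2^{\nu-\bar n}}\ge K\mu,\qquad\gamma:=\frac{6C_1\sigma h^{3/2}}{f(\nu)}\le1.$$

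*Suppose also that either $f(\bar n)\le c_0s$, or $\nu=\bar n$ and $f(\bar n)\le s/2$. Then, with high probability, some error of norm at most $\gamma$ causes a wrong selection by iteration $\bar n+1$. Before iteration $\nu$, its restricted run has the noiseless index sets, and its residuals are the noiseless ones plus $e$.*

*Proof.* We choose $C_1$ first and $K$ afterwards. At the level $\gamma$ we have $H\le Ch(s/f(\nu))^{2/3}$. For large $K$, this gives $H\le c_1s$ and $f_*\le h\le f(\nu)/K$, so Lemma 3 applies.

We use errors of the form $e=A_SG^{-1}v$, for which $A_S^*e=v$ and $\|e\|\le2\|v\|$. If the restricted run has index set $T$ at iteration $n$, then

$$x^n=G_T^{-1}(A_T^*y_0+v_T).$$

Put $u_n=y_0-Ax^n$. The residual is $u_n+e$, the next proxy is $x^n+A_S^*u_n+v$, and

$$\|u_n\|\le2\sqrt s,\qquad\langle a_j,u_n\rangle=-v_j\quad(j\in T).\tag{14}$$

For known $v$, an exploration can follow this run by opening $T$ and querying $u_n$.

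Only finitely many deterministic vectors $v$ will occur, and ties then have probability zero. Indeed, for fixed $T\ne S$ and $v$, the proxy equals $x+v+(G-I)(x-x^n)$. This is a rational function of $G$ whose differential at $G=I$ is onto, and $G$ has a density.

*Step 1: many different runs.* Explore the noiseless run, with sets $T_i^0$, up to its selection at iteration $\nu$. Let $U_i$ be the set of indices not selected in the first $i$ iterations. Each selection removes from it the indices whose points $\xi_j$ lie outside a slab. Hence $U_{\nu-1}=\{j:\xi_j\in P\}$ for an intersection $P$ of slabs.

On $U_{\nu-1}$, the proxy of iteration $\nu$ is $\alpha(\xi_j)$. Let $\theta>1/2$ be the smallest modulus selected at this iteration. By (8) at $\nu$ and $\nu+1$, at least $cf(\nu)$ indices of $U_{\nu-1}$ are selected and at least $cs$ are not. By (12), the hypothesis of Lemma 7 holds with $p=cf(\nu)/s$.

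Put $\eta=C_1\sigma h/f(\nu)\le\sigma$. For large $C_1$, Lemma 7(i) and (12) give at least $2h$ indices of $U_{\nu-1}$ with modulus in $[\theta,\theta+\eta)$, and at least $h$ with modulus in $[\theta-\eta,\theta)$.

Let $J$ consist of the $2h$ indices of $T_\nu^0\cap U_{\nu-1}$ of smallest modulus. Let $J^-$ consist of the $h$ indices that follow $T_\nu^0$ in the full ranking.

With high probability $\max_j\|\xi_j\|\le C\sqrt L$. For $i<\nu$, the entries of $z^{T_i^0}$ on $U_i$ then differ by at most $C\sigma\sqrt L\le1/4$. Their average is $1+o(1)$ by (4), because $|U_i|\ge s/2$. All these entries, including those on $J$, therefore exceed $1/2$.

For each $B\subset J$ with $|B|=h$, take $v=-3\eta\mathbf 1_B$. The corresponding error has norm at most $6\eta\sqrt h=\gamma$. Up to the selection at iteration $\nu$, it only lowers the moduli of the proxies on $B$. The first $\nu-1$ index sets and iterates are thus unchanged, and

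$$T_\nu=(T_\nu^0\setminus B)\cup J^-.$$

Let $\mathcal E$ be the event, depending only on $A_S$, that (2), (7), (8) and the above properties of $J$ and $J^-$ hold. It has high probability.

*Step 2: different sets give different residuals.* Number the elements of $J$ by modulus. Fix two sets of positions $B,B'$ with $|B\setminus B'|\ge h/4$. We follow both runs in one exploration, marking the second by a prime, and stop if $J$ does not exist. We work on the intersection of $\mathcal E$ with the event (12)–(13) for this exploration.

Redefine $U_\nu=U_{\nu-1}\setminus(T_\nu^0\cup J^-)$, and put $U_n=U_{n-1}\setminus(T_n\cup T_n')$ for $n>\nu$. Each $U_n$ is again described by an intersection $P_n$ of slabs, and it avoids $J$. By (8), $|U_\nu|\ge cs$. If $f(\bar n)\le c_0s$, then (7) gives

$$|S\setminus U_n|\le1.2f(n)+3h\le1.5f(n)\le s/2\qquad(\nu\le n\le\bar n).\tag{15}$$

At iteration $n\ge\nu$, let $J_n$ be the larger of $(T_n'\setminus T_n)\cap U_{n-1}$ and $(T_n\setminus T_n')\cap U_{n-1}$. Exchange the names of the runs if necessary, so that it is the first. Let $k_n=|J_n|$, so that $k_\nu\ge h/4$.

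Open $T_n$ and query $u_n$. Then open $T_n'$ and query $u_n'$. Let $V$ be the span of the directions queried before $u_n'$. We claim that if $k_n\ge h/4$, then

$$\|u_n'-u_n\|\ge\operatorname{dist}(u_n',V)\ge c\sqrt{k_n}.\tag{16}$$

To see this, consider

$$a=\frac1{|U_n|}\sum_{j\in U_n}a_j-\frac1{k_n}\sum_{j\in J_n}a_j.$$

By (2), $\|a\|\le C/\sqrt{k_n}$. The vector $v'$ vanishes on $J_n\cup U_n$. By (14), $\langle a,u_n'\rangle$ is therefore the average of the next primed proxy over $U_n$, which is $1+o(1)$.

All columns occurring in $a$ were unopened at the earlier queries. So (11) and (13) give $\|P_Va\|\le C\sqrt{L/m}$, and hence $|\langle P_Va,u_n'\rangle|\le C\sigma\sqrt L\le1/4$. Thus $\langle a,P_{V^\perp}u_n'\rangle\ge1/2$, which proves (16).

*Step 3: amplification.* Let $\nu\le n<\bar n$ and suppose that $k_n\ge h/4$. On $U_n$, the two next proxies are $\alpha(\xi_j)$ and $\alpha'(\xi_j)$. Let $\theta$ and $\theta'$ be their selection thresholds.

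The coordinate belonging to the query $u_n'$ occurs in neither $P_n$ nor $\alpha$. By (16), its coefficient in $\alpha'$ has modulus at least $c\sigma\sqrt{k_n/s}$. By (15), $T_{n+1}'$ contains at least $f(n)/2$ indices of $U_n$ and misses at least $s/2$.

By (12), Lemma 7(ii) applies to $\alpha'$ with $p=f(n)/(8s)$ and $Q=\{|\alpha|<\theta\}$. The region of $P_n$ where the two selections disagree is a union of two members of $\mathcal C$. Applying (12) to the one of larger measure gives

$$k_{n+1}\ge cf(n)\sqrt{k_n/s}-Ch.$$

Since $f(n)\ge K\sqrt{hs}$, for large $K$ we get $k_{n+1}\ge h$ and

$$k_{n+1}/s\ge c\,2^{n-\bar n}\sqrt{k_n/s}.$$

Take logarithms and iterate, using $\sum_{i\ge1}i2^{-i}<\infty$. This yields $k_{\bar n}\ge cs(h/s)^{2^{\nu-\bar n}}$, which also holds when $\bar n=\nu$. By (16),

$$\|u_{\bar n}-u_{\bar n}'\|\ge\rho:=c\sqrt{s\,(h/s)^{2^{\nu-\bar n}}}.\tag{17}$$

*Step 4: choosing the run.* For independent uniformly chosen $B$ and $B'$, Hoeffding's hypergeometric bound gives $\mathbb P(|B\setminus B'|<h/4)\le\exp(-h/8)$. For every other pair, the probability that $\mathcal E$ holds and (17) fails is at most $\exp(-h)$. By Markov's inequality, with high probability the fraction of ordered pairs violating (17) is at most $\exp(-h/16)$.

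Choose a maximal $\rho/2$-separated subset of the vectors $u_{\bar n}$, say of size $Z$. It partitions the runs into $Z$ classes of diameter less than $\rho$. Two independent uniform runs lie in the same class with probability at least $1/Z$. Hence $Z\ge\exp(h/16)$.

So far only $A_S$ has been used. Condition on it and fix $\ell\notin S$. Sudakov's inequality gives

$$\mathbb E\max_B\langle a_\ell,u_{\bar n}\rangle\ge c\rho\sqrt{h/m}\ge c\sqrt K\ge6.$$

By (14) and Gaussian concentration, the maximum exceeds $5$ with high probability. For a maximizing $B$,

$$\langle a_\ell,u_{\bar n}+e\rangle\ge5-2\gamma\ge3.$$

If the actual run has made no mistake through iteration $\bar n$, this is its next proxy at $\ell$. By (5), the selection threshold within $S$ is at most $2$. Therefore $S^{\bar n+1}\not\subseteq S$. $\square$

### 4.3 Choice of the Parameters

For the upper bounds in Theorems 1 and 3, we may assume that $\mu$ is below a small constant. Otherwise take $e=4a_\ell$ for some $\ell\notin S$. With high probability $\|e\|\le5$, and the first proxy is $4+o(1)$ at $\ell$ and at most $2$ in modulus on $S$.

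*Proof of Theorem 1(b).* Let $\bar n$ be the last iteration with $f(\bar n)\le c_0s$, and put

$$h=\lceil2K\max\{m/s,L^3\}\rceil,\qquad\nu=\bar n-\lceil\log_2\log_2(s/h)\rceil.$$

Then $(h/s)^{2^{\nu-\bar n}}\ge1/2$ and $f(\nu)\ge cs/\ln(s/h)\ge K\sqrt{hs}$. Moreover,

$$\gamma\le C\ln(s/h)\,\frac{h^{3/2}}{\sqrt{sm}}.$$

This is at most $C\mu\ln(2/\mu)$ if $m\ge sL^3$. Otherwise it is at most $CL^5/s$, because $m\ge sL$. In both cases $\gamma\le1$, and Proposition 1 applies. $\square$

*Proof of Theorem 2.* Apply Proposition 1 with $\nu=\bar n=n-1$ and $h=\lceil\sqrt{Km}\rceil$. Then $\gamma\le C\mu^{1/4}\le1/10$.

With high probability, every noiseless restricted residual has correlation at most $1/4$ in modulus with every column outside $S$. By the last assertion of the proposition, the proxies outside $S$ stay below $1/2$ in modulus through iteration $\nu$. By (5), no mistake occurs before iteration $n$, so one occurs at iteration $n$. $\square$

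*Proof of the upper bound in Theorem 3.* Let $p=2^{1-t}$. Apply Proposition 1 with $\nu=1$, $\bar n=t$ and $h=\lceil s(K\mu)^{1/(1+p)}\rceil$. We have $h\ge s^{p/(1+p)}\ge L^3$, and the remaining conditions hold because $\mu$ is small. Finally,

$$\gamma\le C(h/s)^{3/2}\mu^{-1/2}\le C\mu^{\frac3{2(1+p)}-\frac12}=C\mu^{\alpha_t}.\qquad\square$$

## 5 Conclusion

For Gaussian matrices and a fixed flat vector, and in the range of Theorem 1(a), (GHTP²) selects correct indices for all errors up to order $m/s^2$. This level cannot be raised by more than a factor of order $\ln(2s^2/m)$. Theorem 3 shows how the exponent $1$ emerges, one iteration at a time, from the exponents $(2^t-1)/(2^t+2)$.

We have not closed the logarithmic gaps, and the lower bound in Theorem 3 is proved only for $m\ge s^{3/2}$. Our arguments also depend on Gaussian entries and on doubling. They do not determine the tolerance of slower schedules such as $f(n)=n$.

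## References

- [BBL05] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9:323–375, 2005.
- [BFH16] J.-L. Bouchot, S. Foucart, and P. Hitczenko. Hard thresholding pursuit algorithms: number of iterations. *Appl. Comput. Harmon. Anal.*, 41:412–435, 2016.
- [BL96] D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 123:259–281, 1996.
- [BM11] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory*, 57:764–785, 2011.
- [Bol14] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 325:333–366, 2014.
- [Bou14] J.-L. Bouchot. A generalized class of hard thresholding algorithms for sparse signal recovery. In *Approximation Theory XIV: San Antonio 2013*. Springer, 2014.
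- [Caf00] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 214:547–563, 2000.
- [CLTZ26] Z. Chen, J. Li, K. Tian, and Y. Zhu. Separating oblivious and adaptive models of variable selection. arXiv:2602.16568, 2026.
- [Der87] B. Derrida. Dynamical phase transition in nonsymmetric spin glasses. *J. Phys. A*, 20:L721–L725, 1987.
- [DFH+15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *Advances in Neural Information Processing Systems 28*, 2015.
- [Fou11] S. Foucart. Hard thresholding pursuit: an algorithm for compressive sensing. *SIAM J. Numer. Anal.*, 49:2543–2563, 2011.
- [FR13] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
- [LT91] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
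- [Rau08] H. Rauhut. On the impossibility of uniform sparse reconstruction using greedy methods. *Sampl. Theory Signal Image Process.*, 7:197–215, 2008.
- [TG07] J. A. Tropp and A. C. Gilbert. Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Trans. Inform. Theory*, 53:4655–4666, 2007.
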